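# The computational cost of optimal filtering for a giant cavity driven by non-Gaussian pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A giant cavity with decay rate $\gamma$ meets a waveguide at two points separated by a delay $T$. Wu, Xue, Zhu, Zhang and Petersen recently proposed a recursive filter for this system under Gaussian input noise and tested it on a cat state. This paper asks what filtering costs when non-Gaussian states keep arriving. We treat the lossless model with ideal homodyne detection and a propagation phase that is a multiple of $2\pi$. The input consists of non-overlapping pure-state pulses with real envelopes, whose number and second photon-number moments are polynomial in $\gamma T$. First, we design a filter for the cavity quadrature seen by the detector. It is optimal up to an inverse polynomial error and runs in time $\exp(O((\gamma T)^{2/3}\log^{4/3}(\gamma T)))$. Next, for each $\epsilon>0$, we construct trains of identical even cat states for which the optimal error is at most $\epsilon$ times the vacuum variance. If approximating shortest lattice vectors within polynomial factors needs exponential quantum time, no filter running in time $\exp(o((\gamma T)^{2/3}))$ can guarantee even $1-\epsilon$ times that variance. Under this assumption the exponent $2/3$ is sharp. Finally, the obstruction requires equal couplings: for any fixed imbalance the cost is quasi-polynomial.

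*Key words:* Quantum filtering; Giant cavity; Cat states; Computational lower bounds

## 1 Introduction

A quantum filter turns a measurement record into the conditional expectation of a system observable [2]. To be useful in feedback, it must be both accurate and affordable. For a linear system in a Gaussian state there is no conflict, since the filter is linear in the record. For Markovian systems, filters are also known for single-photon, multi-photon and cat-state inputs [3,4].

A giant cavity is non-Markovian because part of its state travels between its coupling points. Wu et al. [1] derived delay equations for this system, proposed a linear filter whose gain is computed one delay interval at a time, and simulated it with coherent and cat initial states. One would like a similar recursion for a stream of cat states, but existing methods do not say whether it exists. Matrix product simulations of a delay line can have a bond dimension exponential in the delay [5]. Folding time into round trips gives a cost exponential in the number of round trips [6], which tensor network compression can often reduce [7]. Delayed feedback on a controlled atom generates universal resource states [8], but that emitter is nonlinear. In linear optics, there is evidence that photon counting on cat states is hard to simulate [9], and there are simulation algorithms for sparse and loop-based interferometers [10,11]. These works concern sampling. To our knowledge, the cost of mean-square filtering as a function of the delay has not been determined.

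We determine it, up to logarithmic factors in the exponent and under a lattice hardness assumption, for the model of [1] with $e^{\mathrm i\omega_cT}=1$, ideal detection, and non-overlapping pure-state pulses with real envelopes. Put $\tau=\gamma T/2$. Given the matched-filter outputs and the pulse overlaps, a train of polynomial size can be filtered almost optimally in time $\exp(O(\tau^{2/3}\log^{4/3}\tau))$ (Theorem 4). Conversely, for suitably shaped cat pulses, the record almost determines the cavity quadrature, yet linear filters learn essentially nothing. Under Assumption 1 below, no algorithm running in time $\exp(o(\tau^{2/3}))$ does appreciably better than them for all large $\tau$ (Theorem 8). The interference fringes encrypt the cavity quadrature, and the key is the field between the coupling points.

Several tools are borrowed. The algorithm combines the folding of [6], the low-rank polynomial method of [12], and the realization theory of [14]. Cut rank is used for qubit circuits in [13]. The pulse shapes come from a flat parametrization of the delay equation, in the spirit of [15]. The lower bound rests on the theorem of Bruna, Regev, Song and Tang on continuous learning with errors [16], and the hiding mechanism is that of Regev's cryptosystem [17]. Cosine-shaped noise of the kind met here also occurs in [18].

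Section 2 sets up the model and expresses the optimal filter as a Gaussian integral. Section 3 evaluates this integral. Section 4 constructs the hard examples, and Section 5 concludes.

**Notation.** The symbol $\langle\cdot,\cdot\rangle$ denotes a real inner product or the corresponding Wiener integral, and $\partial$ denotes differentiation. The space $H_0^k(0,\tau)$ consists of functions whose extension by zero has $k$ derivatives in $L^2$. We write $[x]_A$ for $x$ clipped to $[-A,A]$. The *cut rank* of a symmetric matrix is the maximum over $j$ of the rank of its block with rows $>j$ and columns $\le j$.

## 2 System description for a pulse-driven giant cavity

### 2.1 Motion equation and quadrature representation

The model of [1, Theorems 1 and 2] is

$$
\begin{aligned}
\dot a(t)&=-\mathrm i\omega_ca(t)-\tfrac\gamma2[a(t)+a(t-T)]-\mathrm i\sqrt{\tfrac\gamma2}\,[b_{\rm in}(t)+b_{\rm in}(t-T)],\\
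b_{\rm out}(t)&=b_{\rm in}(t-T)-\mathrm i\sqrt{\tfrac\gamma2}\,[a(t)+a(t-T)].
\end{aligned}
$$

Throughout, we assume $e^{\mathrm i\omega_cT}=1$. We pass to the frame rotating at $\omega_c$ and measure time in units of $2/\gamma$, so that the delay is $\tau$. Define

$$q=\mathrm i(a-a^\dagger),\qquad u=b_{\rm in}+b_{\rm in}^\dagger,\qquad y=b_{\rm out}+b_{\rm out}^\dagger .$$

The vacuum variance of $q$ is $1$. With $\ell$ denoting the field quadrature just after the first coupling point, the model gives

$$
\dot q=-q+u+\ell(t-\tau),\qquad \ell=u-q,\qquad y=\ell(t-\tau)-q. \tag{1}
$$

The state is $z(t)=(q(t),\ell(t-\tau+\cdot))$, with state space $\mathcal X=\mathbb R\oplus L^2(0,\tau)$. An ideal homodyne detector records $y$ on $[0,t_f]$.

In statements about estimation we abbreviate $z=z(t_f)$ and $q=q(t_f)=\langle e_0,z\rangle$, where $e_0=(1,0)$. The optimal filter and its error are

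$$\hat q=\mathbb E[q\mid y],\qquad \mathcal E_*=\mathbb E(q-\hat q)^2 .$$

### 2.2 Input pulses

**Definition 1.** A *pulse train* consists of real unit vectors $f_1,\dots,f_n\in L^2(0,t_f)$, supported in pairwise disjoint intervals $[t_j,t_j')$, with mode $f_j$ in a pure state $\sum_k\psi_{jk}|k\rangle$. All other modes start in vacuum, including the cavity and the field between the coupling points. The train has *size at most* $N\ge2$ if $n\le N$, $\sum_kk^2|\psi_{jk}|^2\le N$ for each $j$, and $\tau,t_f,t_j,t_j'$ are rationals of at most $N$ bits.

The quadrature $\xi_j=\langle f_j,u\rangle$ has density $|\psi_j|^2$ relative to the standard normal law, where $\psi_j=\sum_k\psi_{jk}\mathrm{He}_k/\sqrt{k!}$ and $\mathrm{He}_k$ are the Hermite polynomials. The coherent state $|\mathrm i\alpha\rangle$ has $\psi(\xi)=e^{\mathrm i\alpha\xi}$. Hence the even cat state proportional to $|\mathrm i\alpha\rangle+|-\mathrm i\alpha\rangle$ has

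$$
|\psi(\xi)|^2=\frac{1+\cos2\alpha\xi}{1+e^{-2\alpha^2}}. \tag{2}
$$

### 2.3 Input-output relation

For a deterministic input $f$ and zero initial state, let $Of$ be the output of (1) and $Rf$ its final state. Set

$$
v_j=Rf_j,\qquad G_{ij}=\langle v_i,v_j\rangle,\qquad g_j=\langle v_j,e_0\rangle,\qquad c_j=\langle Of_j,y\rangle .
$$

The $c_j$ are the outputs of matched filters.

**Theorem 1.** The map $(z(0),u)\mapsto(y,z(t_f))$ is orthogonal. Under the vacuum law $\mathbb P_0$, $y$ and $z$ are independent standard white noises. For a pulse train, their law $\mathbb P$ has density $|\Psi|^2$ relative to $\mathbb P_0$, where

$$
\Psi=\prod_j\psi_j(\xi_j),\qquad \xi_j=c_j+\langle v_j,z\rangle . \tag{3}
$$

Consequently $\hat q=\mathbb E_z[q|\Psi|^2]/\mathbb E_z|\Psi|^2$, where $\mathbb E_z$ integrates over the white noise $z$.

**Proof.** For square-integrable signals, (1) gives

$$\frac{d}{dt}\|z(t)\|^2=2q\dot q+\ell(t)^2-\ell(t-\tau)^2=u^2-y^2 .$$

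Thus the map is an isometry. It is onto because, given $y$ and $z(t_f)$, the equations $\dot q=q+\ell+y$, $\ell(t-\tau)=y+q$ and $u=\ell+q$ can be solved backwards in steps of length $\tau$.

The components of $(z(0),u)$ are quadratures of distinct modes, so they commute and have a classical joint law. In vacuum this law is white noise, which an orthogonal map preserves. The pulses multiply it by $\prod_j|\psi_j(\xi_j)|^2$. Preservation of inner products gives (3), and Bayes' rule gives $\hat q$. ∎

**Definition 2.** A *filtering algorithm* receives the description of the train together with $N,G,g,c$, and returns an estimate $\check q$. It may also read $\int_0^ty$ on a grid fixed in advance, whose number of points counts towards its running time. Real data are supplied to accuracy $2^{-p}$ at cost $p$. Time is counted in bit operations, or in gates for a quantum algorithm.

**Remark 1.** The numbers $G$ and $g$ come from deterministic linear responses of (1). If all pulses are Gaussian, the formula for $\hat q$ reduces to linear algebra in dimension $n$. The difficulty studied below comes from the non-Gaussian factors in (3).

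## 3 Optimal filter design

The design treats old and recent pulses differently. After $m$ round trips, old pulses occupy only about $\tau/\sqrt m$ modes of the delay line. Pulses from the last $m$ round trips interact across a given position in the line through $O(m)$ cavity amplitudes. These counts balance at $m\approx\tau^{2/3}$.

**Theorem 2.** Let $0<\delta\le1/e$, $L=\ln(1/\delta)$ and $m=\lceil\tau^{2/3}L^{1/3}+2L\rceil$. For every pulse train there are vectors $\tilde v_j$ with $\|\tilde v_j-v_j\|\le2\delta$ whose Gram matrix $\tilde G$, in a suitable order, has cut rank at most $9m+2$ and norm at most $1$. The order, and $p$-bit approximations of $\tilde G$ and $\tilde g_j=\langle\tilde v_j,e_0\rangle$, can be computed in time polynomial in $N,L,p$.

**Proof.** Put $t_0=t_f-m\tau$, extending the input by zero if $t_0<0$. Call a pulse *old* if $t_j'\le t_0$ and *recent* if $t_j\ge t_0$. At most one pulse is neither.

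*Old pulses.* Let $M$ be the evolution of (1) over time $\tau$ with $u=0$. Then $M(x,\phi)=(q(\tau),-q)$, where $\dot q=-q+\phi$ and $q(0)=x$. If $\mathcal C\phi$ is the $\tau$-periodic solution of this equation, then $q-\mathcal C\phi$ is a multiple of $e^{-t}$. So $M$ differs from $M_0=0\oplus(-\mathcal C)$ by an operator with range in the span of $(1,0)$ and $(0,e^{-t})$. Telescoping gives

$$\operatorname{rank}(M^m-M_0^m)\le2m .$$

The singular values of $\mathcal C^m$ are $(1+(2\pi k/\tau)^2)^{-m/2}$ for $k\in\mathbb Z$. Such a value exceeds $\delta$ only if

$$(2\pi k/\tau)^2<e^{2L/m}-1\le4L/m .$$

This holds for at most $1+\tau\sqrt{L/m}\le1+m$ integers $k$. Hence $M^m$ is within $\delta$ of an operator of rank at most $3m+1$.

The map $V\sigma=\sum_{j\text{ old}}\sigma_jv_j$ is $M^m$ composed with a contraction, so it has the same property. An approximate eigendecomposition of $V^TV$, which is a block of $G$, yields an orthogonal projection $\Pi$ of rank at most $3m+1$ with $\|V(I-\Pi)\|\le2\delta$. Replace the old $v_j$ by the columns of $V\Pi$ and keep the others. Then $\tilde G=(\Pi\oplus I)G(\Pi\oplus I)$ and $\tilde g=(\Pi\oplus I)g$.

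*Recent pulses.* Sort these by $(t_j-t_0)\bmod\tau$. Consider a cut in this order, at a value $x\in[0,\tau)$. Let

$$E=\bigcup_{k=0}^{m-1}[t_0+k\tau,\ t_0+k\tau+x),\qquad E'=[t_0,t_f)\setminus E .$$

Discard the pulses whose intervals contain one of the points $t_0+k\tau$ or $t_0+k\tau+x$, $0\le k<m$. There are at most $2m$ of them. The remaining pulses before the cut are supported in $E$, and those after it in $E'$.

Take an input $f$ supported in $E$ whose response $q$ vanishes at all these points and at $t_f$. Since $q(t_0)=0$ automatically, this imposes at most $2m$ linear conditions. By induction over the intervals of $E'$, each starts with $q=0$ and has $u=\ell(\cdot-\tau)=0$, so $q=\ell=0$ on it. Thus $Rf=(0,\phi)$ with $\phi$ supported in $[0,x]$.

Likewise, an input $f'$ supported in $E'$ and satisfying $2m$ conditions has $Rf'=(0,\phi')$ with $\phi'$ supported in $[x,\tau]$. The bilinear form $\langle Rf,Rf'\rangle$ therefore vanishes on a product of subspaces of codimension at most $2m$, so its rank is at most $4m$. Restoring the discarded pulses gives at most $6m$.

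Place all non-recent pulses first. Their vectors span at most $3m+2$ dimensions, so every cut has rank at most $9m+2$. ∎

Next, we show that small cut rank makes the Gaussian integral tractable.

**Theorem 3.** Let $\zeta\sim N(0,\tilde G)$ in $\mathbb R^n$, where $\|\tilde G\|\le1$ and $\tilde G$ has cut rank at most $r$. Let $P_1,\dots,P_n$ be polynomials of degree at most $2D$. If their coefficients and the $c_j$ are bounded by $2^p$, then

$$Z(c)=\mathbb E\prod_jP_j(c_j+\zeta_j)$$

can be computed within $2^{-p}$ in time $(nD+1)^{O(r+1)}p^{O(1)}$.

**Proof.** Put $Q(\sigma)=\sigma^T\tilde G\sigma$ and $F(x)=\sum_{k\le nD}(x/2)^k/k!$. Let $\mathcal L_j$ be the linear functional that replaces $\sigma_j^k$ by $P_j^{(k)}(c_j)$. Gaussian convolution acts on polynomials as $\exp(Q(\partial)/2)$, so

$$Z(c)=\mathcal L_1\cdots\mathcal L_nF(Q(\sigma)).$$

Let $B_j$ be the block of $\tilde G$ with rows $>j$ and columns $\le j$, and let $\Pi_j$ project $\mathbb R^j$ orthogonally onto its row space. Starting from $Q_0=0$ and an empty vector $s_0$, define

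$$
s_j=\Pi_j(s_{j-1},\sigma_j),\qquad
Q_j=Q_{j-1}+2\sigma_j(B_{j-1}s_{j-1})_1+\tilde G_{jj}\sigma_j^2 . \tag{4}
$$

The first $j-1$ columns of $B_j$ form $B_{j-1}$ with its first row removed. Induction gives $B_js_j=B_j(\sigma_1,\dots,\sigma_j)$, and hence $Q_n=Q(\sigma)$. In an orthonormal basis of the row space, $s_j$ has at most $r$ coordinates.

Set $F_n(Q_n,s_n)=F(Q_n)$ and recurse backwards by

$$
F_{j-1}(Q_{j-1},s_{j-1})=\mathcal L_jF_j(Q_j,s_j), \tag{5}
$$

substituting (4) on the right. For fixed $\sigma_j$, this substitution is affine in $(Q_{j-1},s_{j-1})$. Every $F_j$ thus has degree at most $nD$ in at most $r+1$ variables. We obtain $F_0=Z(c)$ in $(nD+1)^{O(r+1)}$ arithmetic operations.

For finite precision, use projections of rank at most $r$ with $\|B_j(I-\Pi_j)\|\le\eta$. The same induction gives an error of at most $j\eta|\sigma|$ in $B_js_j$, so the matrix of $Q_n$ changes by $O(n^2\eta)$. All computed quantities are polynomials in the data, of degree $\mathrm{poly}(n,D)$ and with absolute coefficient sum at most $2^{\mathrm{poly}(n,D)}$. Therefore $\mathrm{poly}(n,D,p)$ working bits suffice. ∎

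**Theorem 4.** There is a deterministic classical filtering algorithm for (1) which, for every pulse train of size at most $N$, satisfies

$$\mathbb E(q-\check q)^2\le\mathcal E_*+1/N$$

and runs in time $\exp\big(O(\tau^{2/3}\log^{4/3}N+\log^2N)\big)$.

**Proof.** For a large absolute constant $C_0$, put

$$
\eta=N^{-C_0},\qquad D=\lceil4N^{3/2}/\eta\rceil,\qquad
\delta=\frac{\eta}{128N^5D^2},\qquad A=\eta^{-1/4}. \tag{6}
$$

Norms of wave functions are taken in $L^2(\mathbb P_0)$.

*Approximation of the law.* Let $\psi_j^\circ$ be $\psi_j$ truncated at $D$ photons and renormalized, and let $\Psi^\circ=\prod_j\psi_j^\circ(\xi_j)$. Each discarded tail has squared norm at most $N/D^2$. Thus $\|\Psi-\Psi^\circ\|\le2n\sqrt N/D\le\eta/2$.

With $\tilde v_j$ from Theorem 2, put $\tilde\xi_j=c_j+\langle\tilde v_j,z\rangle$ and $\tilde\Psi=\prod_j\psi_j^\circ(\tilde\xi_j)$. Under $\mathbb P_0$, extend $(\xi_j)$ to a standard Gaussian vector $\xi\in\mathbb R^{2n}$ whose span contains all $\tilde\xi_j$. The $\tilde\xi_j$ are the first $n$ entries of $(I+Y)\xi$ for a matrix with $\|Y\|\le2\sqrt n\,\delta$. Write $I+Y=e^X$ with $\|X\|\le4\sqrt n\,\delta$. Then

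$$\tilde\Psi=e^{\mathcal D}\Psi^\circ,\qquad \mathcal D=\sum_{i,k}X_{ik}\,\xi_k\partial_i .$$

The operators $\xi_k\partial_i$ preserve the polynomials of degree at most $nD$. By the Hermite recurrences, they have norm at most $2nD$ there. Hence $\|\mathcal D\|\le32n^{7/2}D\delta$ on this space, and

$$\|\tilde\Psi-\Psi^\circ\|\le\eta/(2ND). \tag{7}$$

The law $\tilde{\mathbb P}$ with density proportional to $|\tilde\Psi|^2$ is therefore within $2\eta$ of $\mathbb P$ in total variation.

*Stability of the error.* Let $\mathcal N$ be the total photon number operator. Truncation does not increase its moments, so $\|\mathcal N\Psi\|$ and $\|\mathcal N\Psi^\circ\|$ are at most $n\sqrt N$. By (7), $\|\mathcal N(\tilde\Psi-\Psi^\circ)\|\le1$. Since $\|q^2F\|=O(\|(\mathcal N+1)F\|)$, the fourth moment of $q$ is $O(N^3)$ under both laws. The same holds for each $c_j$.

For any estimator $b$ with $|b|\le A$, under either law,

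$$0\le\mathbb E(q-b)^2-\mathbb E([q]_A-b)^2\le4\,\mathbb Eq^4/A^2 .$$

It follows that the errors of $b$ under the two laws differ by at most

$$\Delta=O(N^3/A^2+A^2\eta)=O(N^3\sqrt\eta).$$

It also follows that clipping an arbitrary estimator raises its error by at most $\Delta$. Let $\tilde q=\tilde{\mathbb E}[q\mid y]$. Its optimality under $\tilde{\mathbb P}$ gives

$$
\mathbb E(q-[\tilde q]_A)^2\le\tilde{\mathbb E}(q-\tilde q)^2+2\Delta
\le\tilde{\mathbb E}(q-[\hat q]_A)^2+2\Delta\le\mathcal E_*+4\Delta .
$$

*Computation.* Take $P_j=|\psi_j^\circ|^2$ in Theorem 3. Gaussian integration by parts yields

$$
\tilde q=\frac{\sum_j\tilde g_j\,\partial_jZ(c)}{Z(c)} . \tag{8}
$$

Each $\partial_jZ$ is an integral of the same type, with $P_j$ replaced by $P_j'$.

The density of the record under $\tilde{\mathbb P}$ is $Z/\|\tilde\Psi\|^2$, so $Z<\eta$ has probability $O(\eta)$ under both laws. The fourth-moment bound gives the same for $\max_j|c_j|>N/\eta$. Outside these events, Theorem 3 computes (8) within $\eta$ using $p=N^{O(1)}$. Keeping the output in $[-A,A]$ in all cases, we add only $O(\Delta)$ to the error. For large $C_0$, the total excess is at most $1/N$.

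Finally, $L=O(\log N)$, so the running time $N^{O(m)}$ has the stated form. ∎

The steps are collected below.

**Algorithm 1: Filter for a pulse-driven giant cavity**

**Input:** The pulse train and $N,G,g,c$.

**Output:** An estimate of $q(t_f)$ with error at most $\mathcal E_*+1/N$.

**Step 1.** Choose the parameters (6) and truncate each pulse at $D$ photons.

**Step 2.** Compress the old pulses and sort the recent ones by starting time modulo $\tau$, as in Theorem 2.

**Step 3.** Compute $Z$ and its first derivatives by the backward recursion (5).

**Step 4.** Return (8), clipped to $[-A,A]$.

The dependence on $\tau$ comes from the equal couplings assumed in [1]. For coupling amplitudes $\mu_1,\mu_2>0$, normalized by $\mu_1^2+\mu_2^2=2$, the equations become

$$
\dot q=-q+\mu_1u+\mu_2\ell(t-\tau),\qquad \ell=u-\mu_1q,\qquad y=\ell(t-\tau)-\mu_2q . \tag{9}
$$

**Theorem 5.** For fixed $\mu_1\ne\mu_2$, the accuracy of Theorem 4 is attained for (9) in time $\exp(O(\log^2N))$, uniformly in $\tau$.

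**Proof.** The energy identity and backward solvability still hold, so Theorem 1 applies. In the proof of Theorem 2, $M_0$ becomes $0\oplus(-\mu_1\mu_2\mathcal C)$, with $\mu_1\mu_2<1$. Choosing $m=\lceil L/\ln(1/(\mu_1\mu_2))\rceil$ gives $\|M_0^m\|\le\delta$. The argument for recent pulses is unchanged. The cut rank is thus $O(\log N)$, and the proof of Theorem 4 applies. ∎

**Remark 2.** At zero delay, $\mathcal X=\mathbb R$ and $G$ has rank at most one, so the same method takes polynomial time. Together with Remark 1 and Theorem 5, this shows that the hard examples below need a delay, non-Gaussian pulses, and balanced couplings.

## 4 Examples

### 4.1 A train of identical cat states

Call $[t_f-(k+1)\tau,\ t_f-k\tau)$ *round* $k$, so that rounds are counted backwards. Let $J_k\chi$ be the function $\chi\in L^2(0,\tau)$ translated into round $k$.

**Theorem 6.** For system (1), the following hold whenever the rounds involved lie in $[0,t_f]$.

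(i) If $\chi\in H_0^1(0,\tau)$, then $R\big(J_{k+1}(1+\partial)\chi+J_k\chi\big)=0$.

(ii) If $\chi\in H_0^k(0,\tau)$ and $\Phi'+\Phi=\chi$ with $\Phi(0)=0$, then $RJ_k(-1-\partial)^k\chi=(\Phi(\tau),\Phi')$.

**Proof.** The input in (i) produces $\ell=J_{k+1}\chi'$ and $q=J_{k+1}\chi+J_k\chi$, as substitution in (1) shows. The state is zero at the end of round $k$.

For $k=0$, the response in (ii) is $q=\Phi$ and $\ell=\Phi'$. By (i), applying $-1-\partial$ and moving the input one round earlier preserves the final state. Induction on $k$ completes the proof. ∎

Fix $\epsilon\in(0,1)$. From now on, implied constants may depend on $\epsilon$. Define

$$
\theta=\frac{\sqrt\epsilon}5,\quad \lambda=\sqrt\theta,\quad \nu=\Big\lceil\frac4{\theta^3}\Big\rceil,\quad \rho=\frac{\lambda\theta}{12},\quad
\kappa=\frac{e^{-9\rho^2/2}-e^{-18\rho^2}}2,\quad K=\Big\lceil\frac{32}{\kappa^2}\Big\rceil .
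$$

*A mode close to the cavity.* Let $\chi$ rise linearly from $0$ to $1$ on $[\tau-H,\tau]$ and vanish earlier. Then $0\le\Phi'\le1/H$ and $\Phi(\tau)=1-\Phi'(\tau)$, so

$$\|RJ_0\chi-e_0\|^2\le H^{-1}+H^{-2}.$$

The map $R$ is a contraction, and polynomials vanishing to order $2\nu$ at both ends of $[\tau-H,\tau]$ are dense in $L^2$ of that interval. We can therefore fix an integer $H$ and such a polynomial $\chi_*$, extended by zero, with

$$e_*=RJ_0\chi_*,\qquad\|e_*\|=1,\qquad\|e_*-e_0\|\le\theta .$$

Both $H$ and the shape of $\chi_*$ depend only on $\epsilon$.

*Modes carrying the key.* For a large integer $\tau$, let $w$ be the largest integer such that

$$wh+8n+H\le\tau,\qquad\text{where}\quad n=\lfloor Kw\ln w\rfloor,\quad h=\lceil26\sqrt{Kw}\rceil .$$

Then $w=\Theta(\tau^{2/3})$, and every large $w$ occurs for some $\tau$. Set $t_f=2n\tau$ and $\alpha=w^3$.

Let $\beta$ be the $2n$-fold convolution of $\frac14\mathbf 1_{[0,4]}$, and put $\Phi_i=\beta(\cdot-ih)$ for $1\le i\le w$. Its Fourier transform satisfies $|\hat\beta(\omega)|=|\sin2\omega/(2\omega)|^{2n}$. We have

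$$(1+\omega^2)\sin^2\omega\cos^2\omega\le\omega^2 .$$

For $|\omega|<\pi/2$ this follows from $|\sin\omega|\le|\omega|\le|\tan\omega|$, and otherwise from $\sin^2\omega\cos^2\omega\le1/4$. Each convolution factor thus compensates one factor $1+\partial$, and

$$
\|(1+\partial)^k\beta\|\le\|\tfrac14\mathbf 1_{[0,4]}\|=\tfrac12\qquad(k\le2n-1). \tag{10}
$$

Since $\sin x/x\ge e^{-x^2/4}$ for $|x|\le1$, we also have $|\hat\beta(\omega)|^2\ge e^{-4n\omega^2}\ge1/w$ on $[2\pi/h,4\pi/h]$. This interval is a full period of $\sum_k\sigma_ke^{-\mathrm ikh\omega}$. Restricting Plancherel's integral to it gives

$$
\Big\|\sum_i\sigma_i\Phi_i'\Big\|^2\ge\frac{|\sigma|^2}{h^3w}. \tag{11}
$$

Orthonormalizing the vectors $(0,\Phi_i')$ defines an isometry $W:\mathbb R^w\to\mathcal X$. By their supports, $e_0$ and $e_*$ are orthogonal to its range.

*The pulses.* Draw independent $x_1,\dots,x_n\sim N(0,I_w)$. These are part of the description of the train and are known to the filter. Put $\lambda_j=\lambda$ for $j\le\nu$ and $\lambda_j=0$ otherwise. Write $6Wx_j=\sum_i\sigma_{ji}(0,\Phi_i')$ and define

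$$
u_j=J_{2j-2}(-1-\partial)^{2j-2}\Big[(1+\partial)\sum_i\sigma_{ji}\Phi_i+\lambda_j\chi_*\Big].
$$

By Theorem 6(ii),

$$Ru_j=6Wx_j+\lambda_je_*. \tag{12}$$

If $|x_j|\le2\sqrt w$, then (10) and (11) give $\|u_j\|=O((wh)^{3/2})=O(w^{9/4})$, which is at most $\alpha$ for large $w$. If $|x_j|>2\sqrt w$, set $u_j=0$ instead. The probability that this happens for some $j$ is $o(1)$.

Let $\chi_1(t)=t(1-t)\mathbf 1_{[0,1]}(t)$, and let $d_j$ be $J_{2j-1}(1+\partial)\chi_1+J_{2j-2}\chi_1$ normalized to unit length. Then $Rd_j=0$ by Theorem 6(i), and $d_j$ and $u_j$ have disjoint supports. Finally, set

$$
f_j=\frac{u_j+\Lambda_jd_j}{2\alpha},\qquad \Lambda_j=\sqrt{4\alpha^2-\|u_j\|^2}\ge\alpha . \tag{13}
$$

These unit vectors occupy disjoint pairs of rounds. Prepare each in the cat state (2). The resulting train has size $O(\alpha^4)=O(\tau^8)$.

### 4.2 Statistics of the homodyne record

Define $s=W^Tz$, $S=\langle e_*,z\rangle$, and the observed phases $b_j=-2\alpha c_j\bmod2\pi$.

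**Theorem 7.** For the train (13), the joint law of $(x,z,y)$ is within $o(1)$ in total variation of the following experiment.

(a) Draw the $x_j$ and an independent white noise $z$.

(b) With independent $\varepsilon_j$ of density $(1+\cos\varepsilon)/2\pi$ on the circle, set

$$b_j=6\langle x_j,s\rangle+\lambda_jS+\varepsilon_j\pmod{2\pi}. \tag{14}$$

(c) Generate $y$ from $(x,b)$ and fresh randomness.

The data of Definition 2 can be generated from $(x,b)$ in time polynomial in $w$, the number of grid points and the precision.

**Proof.** Fix $x$ with all $|x_j|\le2\sqrt w$. Since $Rd_j=0$, Theorem 1 shows that the $Od_j$ are orthonormal and orthogonal to every $Ou_i$. Decompose $y=y^\perp+\sum_j\eta_jOd_j$ orthogonally. Under $\mathbb P_0$, the $\eta_j$ are standard normal and independent of each other and of $(y^\perp,z)$. By (13),

$$
-b_j=\langle Ou_j,y^\perp\rangle+\Lambda_j\eta_j\pmod{2\pi}. \tag{15}
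$$

The Fourier coefficients of $\Lambda_j\eta_j\bmod2\pi$ are $e^{-k^2\Lambda_j^2/2}$. So under $\mathbb P_0$, given $(y^\perp,z)$, the $b_j$ are independent with densities $(1+O(e^{-\alpha^2/2}))/2\pi$.

By (2), (3) and (12), passing to $\mathbb P$ multiplies the joint density by

$$\prod_j\frac{1+\cos(b_j-6\langle x_j,s\rangle-\lambda_jS)}{1+e^{-2\alpha^2}} .$$

Up to a uniform factor $1+O(ne^{-\alpha^2/2})$, the law of $(z,b,y^\perp)$ is therefore that of (a) and (b), with $y^\perp$ an independent white noise on its subspace.

The displayed factor depends on $\eta$ only through $b$, so the conditional law of $\eta$ is unchanged. Step (c) is thus to draw $y^\perp$ and then choose each $\eta_j$ among the solutions of (15), with probability proportional to $e^{-\eta_j^2/2}$.

Only finitely many Gaussian functionals of $y^\perp$ are needed. Their covariances, like $G$ and $g$, are integrals of explicit piecewise exponential polynomials with polynomial degree and polynomially many pieces. These are computable in polynomial time, and (11) controls the conditioning of $W$. ∎

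### 4.3 Estimation with cat-state inputs

We first state the cited hardness result in our normalization.

**Definition 3.** The *continuous learning with errors* (CLWE) problem in dimension $k$ is to distinguish two distributions of polynomially many samples $(x_j,b_j)$, with independent $x_j\sim N(0,I_k)$. In the *planted* case,

$$b_j=\langle x_j,s_0\rangle+\varepsilon_j'\pmod{2\pi},$$

where $s_0$ is uniform on the sphere of radius $\sqrt{8\pi k}$ and the $\varepsilon_j'\sim N(0,2\pi/k^2)$ are independent. In the *null* case, the $b_j$ are uniform and independent of each other and of $x$.

The problem $\mathrm{GapSVP}_\Gamma$ asks whether the shortest nonzero vector of a given lattice has length at most $1$ or more than $\Gamma$. The main theorem of [16], taken with frequency $2\sqrt k$ and noise width $1/k$, states:

> For some polynomial $\Gamma(k)$, there is a polynomial-time quantum reduction from worst-case $\mathrm{GapSVP}_{\Gamma(k)}$ in dimension $k$ to solving CLWE in dimension $k$ with non-negligible advantage.

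**Assumption 1.** For no polynomial $\Gamma$ can $\mathrm{GapSVP}_{\Gamma(k)}$ in dimension $k$ be solved in quantum time $2^{o(k)}$ times a polynomial in the input length.

This is the exponential form of a standard assumption in lattice cryptography. It is used only in the last sentence of the next theorem.

**Theorem 8.** Fix $\epsilon\in(0,1)$ and drive (1) by the cat train (13). Average all errors over the train and the record. For sufficiently large integers $\tau$:

(i) The optimal filter has error at most $\epsilon$.

(ii) The estimate $0$ has error at most $1$, and every filter that is affine in the record has error at least $1-4\alpha^2e^{-2\alpha^2}$.

Moreover:

(iii) Suppose a classical or quantum filtering algorithm has running time $\mathcal T(\tau)$ and error at most $1-\epsilon$ for all large $\tau$. Then, for some polynomial $\Gamma$, $\mathrm{GapSVP}_{\Gamma(k)}$ can be solved in quantum time polynomial in the input length and $\mathcal T(\tau_k)$, where $\tau_k=\Theta(k^{3/2})$. Under Assumption 1, $\mathcal T(\tau)=\exp(o(\tau^{2/3}))$ is therefore impossible.

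**Proof.** (i) By Theorem 1, $q$ is a unit linear combination of independent centred variables with bounded fourth moments. So $\mathbb Eq^4=O(1)$, and it suffices to analyse a bounded estimator in the experiment of Theorem 7.

We first recover the key $s$. For $s'\in\mathbb R^w$, let

$$F(s')=\frac1{n-\nu}\sum_{j>\nu}\cos(b_j-6\langle x_j,s'\rangle).$$

Given $s$, the terms are independent, with mean $\frac12e^{-18|s-s'|^2}$ by (14). Choose a $\rho/2$-net of the ball of radius $2\sqrt w$ with at most $(1+8\sqrt w/\rho)^w\le w^w$ points. By Hoeffding's inequality, the probability that $F$ deviates from its mean by at least $\kappa/2$ somewhere on the net is at most

$$2w^we^{-(n-\nu)\kappa^2/8}\le2w^{-w}.$$

Also $|s|\le2\sqrt w$ with probability $1-o(1)$. The mean of $F$ within distance $\rho/2$ of $s$ exceeds its mean beyond distance $\rho$ by at least $\kappa$. Hence a maximizer $\hat s$ on the net satisfies $|\hat s-s|\le\rho$ with probability $1-o(1)$.

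Now use the remaining $\nu$ pulses to form

$$\hat S=\frac2{\lambda\nu}\sum_{j\le\nu}\sin(b_j-6\langle x_j,\hat s\rangle).$$

With $s$ in place of $\hat s$, this has conditional mean $\sin(\lambda S)/\lambda$ and conditional variance at most $4/(\lambda^2\nu)$. That mean is within $\lambda^2\|S^3\|_2/6\le\lambda^2$ of $S$ in $L^2$. The vectors $x_1,\dots,x_\nu$ are independent of $(s,\hat s)$, so using $\hat s$ changes the estimator by at most $12\rho/\lambda+o(1)$ in $L^2$. Therefore

$$
\|\hat S-q\|_2\le\|e_*-e_0\|+\lambda^2+\frac2{\lambda\sqrt\nu}+\frac{12\rho}\lambda+o(1)\le4\theta+o(1).
$$

Since $16\theta^2<\epsilon$, part (i) follows.

(ii) By (2), each $\xi_j$ is centred with variance $1-4\alpha^2/(1+e^{2\alpha^2})$. The covariance of $(z(0),u)$ thus lies between $(1-4\alpha^2e^{-2\alpha^2})I$ and $I$. By Theorem 1, for any deterministic $\phi$, the variable $q-\langle\phi,y\rangle$ is a linear functional of $(z(0),u)$ with squared norm $1+\|\phi\|^2$. Both claims follow.

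(iii) We turn the filter into a distinguisher for $n$ CLWE samples in dimension $k=w-1$.

First, make the secret Gaussian. Draw $\varrho$ with the law of $6|s|$ for $s\sim N(0,I_w)$. Since $36>8\pi$, we have $\varrho^2\ge8\pi k$ with probability $1-o(1)$. Append an independent standard normal coordinate $x_{j,w}$ to each $x_j$, and add $x_{j,w}\sqrt{\max(\varrho^2-8\pi k,0)}$ to $b_j$. Then apply one Haar-random orthogonal matrix to all $x_j$. In the planted case, up to total variation $o(1)$, the new secret is $6s$ with $s\sim N(0,I_w)$ independent of the new $x_j$.

Next, draw a standard normal pair $(q,S)$ with correlation $\langle e_0,e_*\rangle$, independently of everything so far. This is the correct joint law with $s$, because $e_0$ and $e_*$ are orthogonal to the range of $W$. Add $\lambda_jS+\varepsilon_j$ to $b_j$, with $\varepsilon_j$ as in (14). In the planted case, the total noise $\varepsilon_j+\varepsilon_j'$ has density

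$$\big(1+e^{-\pi/k^2}\cos\varepsilon\big)/2\pi .$$

Over all samples, this differs from the noise in (14) by $O(n/k^2)=o(1)$ in total variation.

Generate the filter's data by Theorem 7(c), using polynomially more bits than it reads, and run it to obtain $\check q$. Fix a constant $A$ with $\mathbb E[q]_A^2\ge1-\epsilon/2$ for standard normal $q$. In the planted case, clipping is a contraction, so

$$\mathbb E([\check q]_A-[q]_A)^2\le1-\epsilon+o(1).$$

In the null case, the $b_j$ remain uniform and independent of $(x,q,S)$. Thus $\check q$ is independent of the centred variable $[q]_A$, and

$$\mathbb E([\check q]_A-[q]_A)^2\ge1-\epsilon/2 .$$

Answering "null" with probability $([\check q]_A-[q]_A)^2/(4A^2)$ gives advantage at least $\epsilon/(8A^2)-o(1)$. The running time is polynomial in $w$ and $\mathcal T(\tau)$, with $\tau=\Theta(k^{3/2})$. The reduction of [16] completes the proof. ∎

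**Remark 3.** The filter of [1] has a deterministic gain, so it is affine in the record. Parts (i) and (ii) show, with no complexity assumption, that on cat trains every affine filter can be worse than the optimal one by an arbitrarily large factor. By part (iii), a nonlinear extension that removed this gap in polynomial time would solve $\mathrm{GapSVP}$ with a polynomial factor in quantum polynomial time.

**Remark 4.** The information in this example comes entirely from interference. If each cat is replaced by the incoherent mixture of $|\pm\mathrm i\alpha\rangle$, the density (2) becomes $1$ and $\hat q=0$. The example uses large cats and designed envelopes, and its constants are not optimized. We claim no lower bound for lossy detection or for other propagation phases.

## 5 Conclusion

This paper has studied ideal homodyne filtering of a two-point giant cavity with $e^{\mathrm i\omega_cT}=1$, driven by polynomial-size trains of non-overlapping pure-state pulses with real envelopes. Nearly optimal filtering is possible in time $\exp(O((\gamma T)^{2/3}\log^{4/3}(\gamma T)))$. Under Assumption 1, only the logarithmic factor in the exponent can be improved, even for identical cat states and even on a quantum computer. A fixed imbalance between the couplings reduces the cost to quasi-polynomial. It remains open how the exponent depends on the coupling pattern of a multi-point cavity, and how much loss is needed to make the problem easy.
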